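# Distributed Online Optimization without Subgradients: The Exponential Price of Private Randomness against Adaptive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the dynamic regret of gradient-free distributed online convex optimization can be reduced when the nodes randomize privately and the environment sees all past queries and messages. In every round, each of $n\ge2$ nodes observes $q+1$ exact values of its convex 1-Lipschitz local cost in dimension $m>q$. The minimizers of the global cost have path variation at most $C$. On the worst constraint set in the unit ball, the minimax expected regret is
$$\min\Big\{T,\ \sqrt{T(1+C)},\ (m/q)^n(1+C)\Big\},$$
up to factors polynomial in $m$, $n$, $\log T$ and the connectivity period of the network. The lower bound holds even for affine costs on the complete graph with unlimited messages. The upper bound holds on time-varying unbalanced digraphs, for labelled nodes with unrestricted messages and computation. With subgradients, the factor $(m/q)^n$ disappears. In this model, therefore, replacing subgradients by two function values costs a factor exponential in the size of the network.

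## I. Introduction

In distributed online optimization, a network tracks the minimizer of a changing sum of local costs. Xiong, Li, You and Wu [1] studied this problem on time-varying unbalanced digraphs, with each node estimating its gradient from two function values along a privately drawn direction. They state a dynamic regret bound of order $\sqrt T(1+\mathcal C_T)$, where $\mathcal C_T$ is the path variation of the global minimizers. They state the same order for the subgradient version of their method, and infer that the zeroth-order oracle costs essentially nothing. We ask whether this remains true for the best algorithms.

For a single learner with two-point feedback, the authors of [2] obtained the rate $\sqrt{T(1+C)}$. The authors of [3], [4] extended it to arbitrary comparators, with optimal dependence on the dimension in [4]. The corresponding lower bounds, like the network lower bounds in [5], use comparators that need not minimize the individual rounds. They do not apply when the minimizers themselves move slowly. For that case, the lower bounds in [2] either require noisy feedback or depend on the path variation alone.

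We identify an obstruction created by the network. Local costs may contain large linear terms that cancel in the sum. Function values reveal this cancellation only along a direction that all $n$ nodes probe in the same round. An adaptive environment can keep the global cost flat along the directions it predicts, and independent nodes rarely agree on any other direction. The difficulty in proving this is that the nodes choose from a continuum of subspaces and can agree approximately, at any scale.

Three earlier results are close in spirit. The authors of [6] show through moment identities that shared directions preserve the cancellation between local gradients. In finite games, a team of $n$ players with $m$ actions each can lose a factor $m^{n-1}$ by not correlating its strategies [7]. In multi-player bandits with collisions, an adaptive adversary forces linear regret on players without shared randomness [8]. None of these gives a lower bound for convex optimization.

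**Table I.** Dynamic regret bounds, omitting factors polynomial in $m$, $n$, $\log T$ and network parameters.

| Reference | Network | Feedback | Comparator | Bound |
|---|---|---|---|---|
| [1] | yes | 2 values | minimizers | upper, $\sqrt T(1+C)$ |
| [2] | no | 2 values | minimizers | upper, $\sqrt{T(1+C)}$ |
| [3], [4] | no | 2 values | arbitrary | tight, $\sqrt{T(1+C)}$ |
| Theorems 1–2 | yes | $q+1$ values | minimizers | tight, $\min\{T,\sqrt{T(1+C)},(m/q)^n(1+C)\}$ |
| Theorem 3(a) | yes | subgradient | minimizers | upper, $1+C$ |

Our contributions, for private randomization against an adaptive environment, are the following.

1. We prove the lower bound for every algorithm. It holds on the cross-polytope for all $q<m$, and on every constraint set for two-point feedback. In the two-point case, the square-root rate is optimal up to polynomial factors until $T$ reaches about $m^{2n}(1+C)$.
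2. We give a matching algorithm for nonsmooth convex costs, so the base $m/q$ is exact. The algorithm is not computationally efficient.
3. We show that subgradients remove the exponential factor, and we quantify the effect of fresh common randomness. For the oracle of [1] in dimension $m\ge4$, we prove a square-root lower bound at every horizon, using an oblivious environment.

Section II formulates the problem, and Section III constructs the hard environment and the algorithm. Section IV states the results, Section V gives two further examples, and Section VI concludes. The main proofs are in the appendices.

**Notations.** We write $[T]=\{1,\dots,T\}$, with $T\ge2$. The Euclidean unit ball is $\mathbb B^m$, the standard basis is $\mathbf e_1,\dots,\mathbf e_m$, and $\preceq$ is the semidefinite order. The symbol $\mathcal O$ hides absolute constants only.

## II. Preliminaries and Problem Formulation

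### A. Network Model

The nodes $1,\dots,n$ communicate over a fixed sequence of digraphs $\mathcal G_t$.

**Assumption 1.** The union of any $B$ consecutive digraphs is strongly connected.

### B. Problem Formulation

**Assumption 2.** The set $\Omega$ is closed and convex, and $r\mathbb B^m\subseteq\Omega\subseteq R\mathbb B^m$ with $r>0$. Each local cost $f_{i,t}$ is convex and $G$-Lipschitz on $\Omega$.

Fix $q\in[m]$. The *history* consists of the queries, observed values and messages of earlier rounds. Round $t$ has three steps.

1. Using the history and its own randomness, the environment chooses $f_{1,t},\dots,f_{n,t}$ and a minimizer $x_t^\star$ of $F_t=\sum_if_{i,t}$ over $\Omega$.
2. Each node $i$ chooses $q+1$ points of $\Omega$ and observes the exact values of $f_{i,t}$ there. The first point is its decision $x_{i,t}$.
3. Each node sends arbitrary messages to its out-neighbors.

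The nodes know their labels and the problem parameters. Randomization is *private*: each node draws its actions, independently of the other nodes, from a Borel kernel of everything it has done and seen. The algorithm of [1] has this form with $q=1$.

As in [1], the dynamic regret and the path variation are
$$\mathcal R_i^d(T)=\sum_{t=1}^T\big(F_t(x_{i,t})-F_t(x_t^\star)\big),\qquad \mathcal C_T=\sum_{t<T}\|x_{t+1}^\star-x_t^\star\|.\tag{1}$$
An environment is *admissible* if it satisfies Assumption 2 and $\mathcal C_T\le C$ almost surely. Put
$$S=1+C/R,\qquad\Gamma=(m/q)^n,\qquad\Psi=\min\{T,\sqrt{TS},\Gamma S\}.\tag{2}$$

A Borel set with nonempty $\sigma$-compact sections has a Borel selector [9, Theorem 18.18]. The directions and matrices below are chosen by such selectors.

## III. Environment and Algorithm Development

### A. The Hard Environment

Let $n\ge2$ and $q<m$. We treat two cases together:

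- **Case (a):** $\Omega=\operatorname{conv}\{\pm R\mathbf e_l:l\in[m]\}$, and $R_0=R$.
- **Case (b):** $q=1$, $\Omega$ is arbitrary, and $R_0=r$.

Let $V_{i,t}$ be the span of the differences of node $i$'s query points, so $\dim V_{i,t}\le q$. Put $\ell=\ln(16mnT)$. A unit vector $a$ is *masked* by subspaces $V_1,\dots,V_n$ if
$$a=\sum_iw_i\quad\text{for some }w_i\perp V_i\text{ with }\sum_i\|w_i\|^2\le\ell.\tag{3}$$

Given the history, the spaces $V_{i,t}$ are independent. By Lemma 1 below, some unit vector is masked by them with conditional probability at least $1-8m/\Gamma$. These vectors form a compact set, since (3) is a closed condition. Select one, $a_t$, as a function of the history.

Divide time into $k_0=\min\{T,\lfloor1+C/(2R)\rfloor\}$ blocks of $N=\lfloor T/k_0\rfloor$ rounds. Any remaining rounds follow the rule of the last block. Set
$$\tau=\frac{G}{4\sqrt{m\ell}},\qquad\gamma=\frac{\tau}{4\sqrt\ell},\qquad\rho=\frac{\min\{\sqrt N,\Gamma\}}{64m^2N}.\tag{4}$$
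Let $l(a)$ be the first index maximizing $|a_l|$. For $v\in\mathcal X=\{\pm R_0\mathbf e_l:l\in[m]\}$, define
$$\psi_{v,a}(x)=\begin{cases}|\langle a,x-v\rangle|,&v=\pm R_0\mathbf e_{l(a)},\\0,&\text{otherwise.}\end{cases}\tag{5}$$

At the start of each block, the environment draws $v$ uniformly from $\mathcal X$. In each round it draws independently
$$\xi_i\sim\mathcal N(0,\tau^2I),\qquad b_i\sim\mathcal N(0,4\tau^2R^2),\qquad\beta_t\sim\operatorname{Bernoulli}(\rho),$$
and sets $z_i=\xi_i-\frac1n\sum_k\xi_k$. If $\max_i\|z_i\|>G/2$, it *resets* all $z_i$ to zero. The costs are
$$f_{i,t}(x)=\langle z_i,x\rangle+b_i+\mathbf 1_{\{i=1\}}\beta_t\gamma\,\psi_{v,a_t}(x),\qquad x_t^\star=v.\tag{6}$$

These costs are convex and $G$-Lipschitz. Moreover, $F_t-F_t(v)=\beta_t\gamma\psi_{v,a_t}\ge0$ and $\mathcal C_T\le2R(k_0-1)\le C$, so the environment is admissible. In case (a), $\langle a,\cdot\rangle$ attains its extrema over $\Omega$ at $\pm R\mathbf e_{l(a)}$. All costs are then affine on $\Omega$.

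### B. The Algorithm

The nodes maintain a common distribution over candidate minimizers. They probe random axes of an ellipsoid fitted to it, and keep only the axes probed by everyone. The constants are
$$\begin{gathered}K=\lceil\log_2T\rceil,\qquad\Lambda=1+2m+2\ln T,\qquad\kappa=48m^2n\Lambda^2,\\ L=2mn\Gamma G,\qquad\eta=(1728m^2\kappa KL)^{-1}.\end{gathered}\tag{7}$$

*Distribution.* For $k\in[K]$, let $\delta_k=2^{1-k}R$. Fix a $\delta_k/2$-net $\Omega_k\subset\Omega$ that affinely spans $\mathbb R^m$. By the usual volume bound, we may take $|\Omega_k|\le2^{(k+3)m}$.

A *chain* is a tuple $(p^1,\dots,p^K)\in\prod_k\Omega_k$ with $\|p^k-p^{k-1}\|\le3\delta_k$ for $k\ge2$. Let $\mathcal Y$ be the set of chains. Let $\mathcal Q$ be the set of distributions on $\mathcal Y$ that give every chain mass at least $1/(T|\mathcal Y|)$.

For $P\in\mathcal Q$, let $P^k$ be the law of the prefix $(p^1,\dots,p^k)$, and let $\pi$ be the law of $p^K$. Every point of $\Omega_K$ ends a chain, formed by its nearest net points. Thus $\pi$ is not supported on a hyperplane. Given a function $h$ on $\Omega$, the update is
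$$\begin{gathered}P^+=\arg\max_{P'\in\mathcal Q}\big\{\eta\,\mathbb E_{P'}h(p^K)-\mathcal D(P',P)\big\},\\ \mathcal D(P',P)=\sum_k\delta_k\operatorname{KL}(P'^k\|P^k).\end{gathered}\tag{8}$$

*Ellipsoid.* Let $c$ be the mean of $\pi$, and write $y=x-c$. For a positive definite matrix $A$ with eigenvalues $\alpha_j$ and orthonormal eigenvectors $u_j$, we use coordinates in the basis $(u_j)$. Define a vector $\sigma(y)$ by
$$\sigma_j(y)=\frac{y_j}{\varrho_j(y)},\qquad\varrho_j(y)=\alpha_j\big(1+\|(A+\alpha_jI)^{-1}y\|\big).\tag{9}$$
Lemma 2 below provides a matrix $A$ satisfying
$$\mathbb E_\pi\big[A\sigma(y)y^{\mathrm T}+y\sigma(y)^{\mathrm T}A\big]=2\kappa A^2.\tag{10}$$
Finally, let $\varphi$ be the probability density on $\mathbb R^m$ proportional to $e^{-\|z\|}\mathbf 1_{\{\|z\|\le\Lambda\}}$.

**Algorithm 1** (node $i$). Run $nB$ copies, one for each residue of $t$ modulo $nB$. Each starts with the uniform $P$. The active copy does the following.

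1. Compute $c$, $A$ and $(u_j)$ from $P$, by a rule common to all nodes.
2. Independently draw $Z_i\sim\varphi$ and a uniform $q$-subset $J_i\subseteq[m]$.
3. Play $x_{i,t}=X_i=c+AZ_i$. For $j\in J_i$, query $X_i+\alpha_ju_j/T$ and form
$$D_{ij}=\frac{T}{\alpha_j}\big(f_{i,t}(X_i+\alpha_ju_j/T)-f_{i,t}(X_i)\big).$$
4. Flood $(i,t,Z_i,J_i,(D_{ij})_{j\in J_i})$ through the network.
5. When all $n$ records have arrived, put $\bar Z=\sum_iZ_i$ and
$$\hat g_j=\Gamma\,\mathbf 1_{\{j\in J_1\cap\dots\cap J_n\}}\sum_iD_{ij},\qquad\hat H_{jk}=\frac{\hat g_j\bar Z_k+\hat g_k\bar Z_j}{\alpha_j+\alpha_k}.\tag{11}$$
Apply (8) with
$$h(x)=-\langle\hat g,y\rangle+\operatorname{tr}(\hat HA^2)-\kappa^{-1}y^{\mathrm T}\hat HA\sigma(y).\tag{12}$$

By Assumption 1, a record reaches a new node in every $B$ rounds until all nodes have it. Each copy therefore finishes its update before its next turn.

Several ingredients have precedents. Update (8) combines algorithmic chaining [10], weighted entropy on trees [11] and a truncated simplex [12]. Surrogates that estimate curvature are used in bandit convex optimization [13], [14]. Interleaving copies to absorb delay is due to [15].

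## IV. Regret Analysis

### A. Preliminary Results

The first lemma is the source of the base $m/q$. It holds for arbitrary distributions of the subspaces.

**Lemma 1.** Let $n\ge2$ and $1\le q<m$. Let $V_1,\dots,V_n$ be independent random subspaces of $\mathbb R^m$ of dimension at most $q$. There is a deterministic unit vector $a$ such that, with probability at least $1-8m(q/m)^n$,
$$a=\sum_iw_i\quad\text{for some }w_i\perp V_i\text{ with }\sum_i\|w_i\|^2\le\ln(mn).$$

*Proof:* See Appendix A. ∎

The next three lemmas concern Algorithm 1.

**Lemma 2.** Suppose that $\pi$ is finitely supported in $\Omega$ and is not supported on a hyperplane. Then (10) has a positive definite solution satisfying
$$\alpha_j\le R,\qquad\mathbb E_\pi|y_j|\le2m\kappa\alpha_j,\qquad c+(\Lambda+1)A\mathbb B^m\subseteq\Omega.$$

*Proof:* See Appendix C. ∎

Algorithm 1 uses such a solution, so all its queries are feasible.

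**Lemma 3.** Apply (8) at most $T$ times, with $L$-Lipschitz functions $h_t$ satisfying $\mathbb E_{\pi_t}h_t=0$. Every sequence $v_t\in\Omega$ with path variation at most $C$ satisfies
$$\sum_th_t(v_t)\le\frac{20mK^3RS}{\eta}+24\eta KL\sum_t\mathbb E_{\pi_t}|h_t|+4RL.$$

*Proof:* See Appendix D. ∎

**Lemma 4.** Suppose Assumption 2 holds. Fix a round, and condition on the history, the current costs and $x_t^\star$. Put
$$\bar\Delta_t=\mathbb EF_t(X_1)-F_t(x_t^\star)+nGR/T.$$
The function (12) has the following properties:

- (a) it is $L$-Lipschitz and $\mathbb E_\pi h=0$;
- (b) $\mathbb E\,\mathbb E_\pi|h|\le18m^2\kappa\bar\Delta_t$;
- (c) $\mathbb E\,h(x_t^\star)\ge\frac12\bar\Delta_t-17mnGR/T$.

*Proof:* See Appendix E. ∎

### B. Dynamic Regret Bounds

**Theorem 1 (Lower Bound).** Let $n\ge2$, $1\le q<m$ and $C\ge0$, and assume case (a) or (b) of Section III-A. For every graph sequence and every privately randomized algorithm, there is an admissible adaptive environment under which every node $i$ satisfies
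$$\mathbb E\,\mathcal R_i^d(T)\ge\frac{GR_0}{2^{14}m^4\ln(16mnT)}\,\Psi.\tag{13}$$
In case (a), all costs are affine.

*Proof:* See Appendix B. ∎

**Theorem 2 (Upper Bound).** Suppose Assumptions 1–2 hold and $1\le q\le m$. Against every admissible environment, Algorithm 1 satisfies, for every node $i$,
$$\mathbb E\,\mathcal R_i^d(T)\le\mathcal O\big(m^8n^3B\ln^6T\big)\,GR\,\Gamma S.\tag{14}$$
Given $C$, some privately randomized algorithm satisfies (14) with $\Psi$ in place of $\Gamma S$.

*Proof:* See Appendix F. ∎

On the cross-polytope, the two bounds agree up to polynomial factors. For $q=1$, they agree on every $\Omega$ up to a further factor $R/r$. For example, take $q=1$, $C=0$ and $T=m^{2n}$. Every algorithm then has regret at least of order $Gr\,m^{n-4}/(n\ln m)$, although the minimizer never moves.

*Remark 1.* The environment uses only the conditional laws of the spaces $V_{i,t}$. It never sees the random choices of the current round. If messages are deterministic functions of earlier queries, values and messages, as in [1], it can recompute them and needs to see only past queries. Theorem 1 does not cover nodes that share a seed hidden from the environment.

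### C. Discussion

The exponential factor depends on both the oracle and the lack of common randomness.

**Theorem 3.** Suppose Assumptions 1–2 hold.

- (a) If each node observes a subgradient at its decision, then (14) is attainable with $\Gamma=1$.
- (b) Suppose that, between steps 1 and 2 of each round, all nodes see a fresh uniform symbol in $[s]$, which then enters the history. If $sq<m$, Theorem 1 holds with $\Gamma=(m/(sq))^n$. If $s$ divides $m$ and $sq\le m$, then (14) is attainable with $\Gamma=s(m/(sq))^n$.

*Proof:* For (a), set $J_i=[m]$ and let $D_{ij}$ be the $j$th coordinate of the subgradient, which is almost surely a gradient. Appendix E applies with no finite-difference error.

For the lower bound in (b), let each node draw its queries for all $s$ symbols before the symbol is revealed. Let $V_{i,t}$ be the sum of the resulting $s$ spaces. These spaces are independent and have dimension at most $sq$. A vector masked by them is also masked by the spaces actually used, so Appendix B applies.

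For the upper bound, split $[m]$ into $s$ equal groups. Each node draws $J_i$ within the group named by the symbol. Then $\bigcap_iJ_i$ is independent of the $Z_i$ and contains each index with probability $1/\Gamma$. The analysis uses nothing else about these sets. ∎

With two-point feedback, one fresh common symbol in $[m]$ per round thus removes the exponential dependence on $n$. No smaller alphabet does.

## V. Examples

Both examples modify the proof in Appendix B.

### A. Example I: Independent Uniform Directions

Let $q=1$, $m\ge4$ and $n\ge2$. Suppose that each second query is $x_{i,t}+\mu_{i,t}\zeta_{i,t}$, where the $\zeta_{i,t}$ are independent and uniform on the sphere given the history. This is the oracle of [1]. Decisions, radii and messages remain arbitrary.

**Proposition 1.** For every such algorithm and every $\Omega$ as in Assumption 2, an oblivious admissible environment forces (13) with $R_0=r$ and $\Psi=\min\{T,\sqrt{TS}\}$.

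*Proof:* In (6), take $a_t=\mathbf e_1$ and replace $\beta_t$ by the constant $\rho=1/(64m^2\sqrt N)$. Put $M=2I-\zeta_1\zeta_1^{\mathrm T}-\zeta_2\zeta_2^{\mathrm T}$. Let $w_i=(I-\zeta_i\zeta_i^{\mathrm T})M^{-1}\mathbf e_1$ for $i=1,2$, and let $w_i=0$ otherwise. Then $\sum_iw_i=\mathbf e_1$ and
$$\sum_i\|w_i\|^2=\mathbf e_1^{\mathrm T}M^{-1}\mathbf e_1\le\omega:=\frac2{1-\langle\zeta_1,\zeta_2\rangle^2}.$$
The denominator has law $\operatorname{Beta}(\frac{m-1}2,\frac12)$, so $\mathbb E\omega=2(m-2)/(m-3)\le4$.

Use (16) with $\rho\gamma$ in place of $\gamma$ and $\omega$ in place of $\ell$. The expected relative entropy per round is at most $4\rho^2\gamma^2\mathbb E\omega/\tau^2\le\rho^2$. No unmasked rounds have to be removed, and the rest of Appendix B applies with $\Gamma=\infty$. ∎

### B. Example II: Unique Minimizers

The global costs in (6) have many minimizers, as the formulation in [1] allows. One more dimension makes the minimizer unique.

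**Proposition 2.** Assume the hypotheses of Theorem 1 and let $0<\epsilon\le R$. On $\Omega\times[-R,R]\subset\mathbb R^{m+1}$, bound (13) holds for convex $G$-Lipschitz costs such that every $F_t$ has a unique minimizer and $\mathcal C_T\le C+\epsilon$.

*Proof:* Write points as $(x,x')$ and apply the construction to the first $m$ coordinates. In each round, draw $\epsilon_t$ uniformly from $[0,\epsilon/T]$ and add
$$\tfrac G4\max\{|x'-\epsilon_t|,\ \delta\|x-v\|\}$$
to the cost of node 1, where $0<\delta\le1$. The unique minimizer is $(v,\epsilon_t)$, and the regret of a round is still at least $\beta_t\gamma\psi_{v,a_t}$.

Except with probability $4(q+1)R\delta T^2/\epsilon$, the added term equals $\frac G4|x'-\epsilon_t|$ at all queries of node 1. Use this expression, which does not depend on $v$, in both auxiliary processes of Appendix B. Conditioning on $\epsilon_t$ shows that the relative entropy bound is unchanged. For small $\delta$, the extra coupling error fits within the strict inequality (17). ∎

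## VI. Conclusions

For privately randomized nodes facing an adaptive environment, we have determined the minimax dynamic regret with $q+1$ function values, up to polynomial factors. The square-root regime lasts until $T$ is about $(m/q)^{2n}(1+C/R)$, whereas subgradients end it after polynomially many rounds per unit of variation. The optimal polynomial factors remain open, as do an efficient algorithm attaining (14) and the lower bound for $q\ge2$ on the Euclidean ball.

## Appendix A

*Proof of Lemma 1.* Put $W_i=V_i^\perp$. Let $W$ have the average of the laws of $W_1,\dots,W_n$.

**Step 1: scaling.** We construct $\Sigma\succeq0$ with $\|\Sigma\|=1$, and a Borel map $W\mapsto\Sigma_W$, such that
$$0\preceq\Sigma_W\preceq\Sigma,\qquad\operatorname{range}\Sigma_W\subseteq W,\qquad\mathbb E\Sigma_W\succeq(1-q/m)\Sigma.\tag{15}$$
This is a one-sided form of Forster's isotropic position [16]; see [17] for subspace arrangements. We prove it using the shorted operator of [18].

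Let the columns of $U$ be an orthonormal basis of $W$. For $\Sigma\succ0$, define
$$\Phi_W(\Sigma)=U(U^{\mathrm T}\Sigma^{-1}U)^{-1}U^{\mathrm T}.$$
This map is continuous and monotone in $\Sigma$. The matrix $\Sigma^{-1/2}\Phi_W(\Sigma)\Sigma^{-1/2}$ is the orthogonal projector onto $\Sigma^{-1/2}W$. Hence $\Phi_W(\Sigma)\preceq\Sigma$ and $\operatorname{tr}(\Sigma^{-1}\Phi_W(\Sigma))\ge m-q$.

Fix $\epsilon>0$. The map $\Sigma\mapsto\mathbb E\Phi_W(\Sigma)+\epsilon I$, normalized to unit trace, preserves the compact convex set
$$\Big\{\Sigma:\ \operatorname{tr}\Sigma=1,\ \Sigma\succeq\frac{\epsilon}{1+m\epsilon}I\Big\}.$$
Brouwer's theorem gives a point of this set with
$$\mathbb E\Phi_W(\Sigma^{(\epsilon)})+\epsilon I=\lambda_\epsilon\Sigma^{(\epsilon)}.$$
Multiplying by $(\Sigma^{(\epsilon)})^{-1}$ and taking traces yields $\lambda_\epsilon\ge1-q/m$.

Let $\Sigma$ be a subsequential limit as $\epsilon\downarrow0$. For every $\delta>0$, eventually $\Sigma^{(\epsilon)}\preceq\Sigma+\delta I$. Monotonicity then gives $\mathbb E\Phi_W(\Sigma+\delta I)\succeq(1-q/m)\Sigma$. The decreasing limit $\Sigma_W=\lim_{\delta\downarrow0}\Phi_W(\Sigma+\delta I)$ satisfies (15) by dominated convergence. Rescale so that $\|\Sigma\|=1$.

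**Step 2: concentration.** Work on $\operatorname{range}\Sigma$, which contains the range of every $\Sigma_W$. The matrices $Y_i=\Sigma^{-1/2}\Sigma_{W_i}\Sigma^{-1/2}$ are independent and satisfy
$$0\preceq Y_i\preceq I,\qquad\frac1n\sum_i\mathbb EY_i\succeq(1-q/m)I.$$
Put $M=\sum_iY_i$ and $\theta=\ln(mn)$. For independent symmetric matrices, [19, Lemma 3.4] gives
$$\mathbb E\operatorname{tr}e^{-\theta M}\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{-\theta Y_i}\Big).$$
Since $e^{-\theta Y_i}\preceq I-(1-e^{-\theta})Y_i$, we have
$$\frac1n\sum_i\mathbb Ee^{-\theta Y_i}\preceq\Big(\frac qm+e^{-\theta}\Big)I\preceq\frac qm\Big(1+\frac1n\Big)I.$$
Operator concavity of the logarithm and monotonicity of the trace exponential give $\mathbb E\operatorname{tr}e^{-\theta M}\le em(q/m)^n$. By Markov's inequality,
$$\mathbb P\{\lambda_{\min}(M)\le1/\theta\}\le e^2m(q/m)^n\le8m(q/m)^n.$$

**Step 3: decomposition.** Choose a unit vector $a$ with $\Sigma a=a$. When $\lambda_{\min}(M)>1/\theta$, put
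$$w_i=\Sigma^{1/2}Y_iM^{-1}a=\Sigma_{W_i}\Sigma^{-1/2}M^{-1}a\in W_i.$$
Then $\sum_iw_i=\Sigma^{1/2}a=a$. Since $\Sigma\preceq I$ and $Y_i^2\preceq Y_i$,
$$\sum_i\|w_i\|^2\le a^{\mathrm T}M^{-1}\Big(\sum_iY_i^2\Big)M^{-1}a\le a^{\mathrm T}M^{-1}a\le\theta.\qquad∎$$

## Appendix B

*Proof of Theorem 1.* Fix a block and condition on the history before it. We compare three laws for the history of its $N$ rounds.

- Under $\mathbb P_v$, the environment follows (6) with minimizer $v$.
- Under $\tilde{\mathbb P}_v$, there are no resets. The term containing $\psi$ is omitted from the observed values whenever $a_t$ is not masked.
- Under $\mathbb P_0$, there are no resets and that term is always omitted.

All three use the same algorithm and the same rule for $a_t$.

**Step 1: one masked round.** Condition on the history and the queries, and suppose that $a=a_t$ satisfies (3). Write $\psi=\psi_{v,a}$. There is $\nu\in[-1,1]$ such that
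$$\psi(x)=\psi(x_{1,t})+\nu\langle a,x-x_{1,t}\rangle$$
at every query $x$ of node 1. In case (a), this holds because $\psi$ is affine with gradient $0$ or $\pm a$. In case (b), there are only two queries and $|\psi(x)-\psi(x')|\le|\langle a,x-x'\rangle|$.

Define
$$d_i=\gamma\nu(\mathbf 1_{\{i=1\}}a-w_i),\qquad d_i'=\mathbf 1_{\{i=1\}}\gamma\psi(x_{1,t})-\langle d_i,x_{i,t}\rangle.$$
Since $w_i\perp V_{i,t}$, every query $x$ of node $i$ satisfies
$$\langle d_i,x\rangle+d_i'=\mathbf 1_{\{i=1\}}\gamma\psi(x).$$
Thus adding $\gamma\psi$ at node 1 has the same effect on all observed values as shifting each $(z_i,b_i)$ by $(d_i,d_i')$.

The vector $(z_i)_i$ is an isotropic Gaussian with variance $\tau^2$ on the subspace $\sum_iz_i=0$, and $d=(d_i)_i$ lies in this subspace. Moreover, $\|d\|\le2\gamma\sqrt\ell$ and $\|d'\|\le2\gamma R+R\|d\|\le4\gamma R\sqrt\ell$. The squared Mahalanobis length of the shift is therefore
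$$\frac{\|d\|^2}{\tau^2}+\frac{\|d'\|^2}{4\tau^2R^2}\le\frac{8\gamma^2\ell}{\tau^2}.\tag{16}$$
By (4), the right side equals $1/2$.

Let $\mathsf P$ and $\mathsf Q$ be the laws of the observed values without and with the shift. The Gaussian formula for the $\chi^2$-divergence and data processing give $\chi^2(\mathsf Q\|\mathsf P)\le e^{1/2}-1<1$. Hence
$$\operatorname{KL}\big((1-\rho)\mathsf P+\rho\mathsf Q\,\|\,\mathsf P\big)\le\rho^2\chi^2(\mathsf Q\|\mathsf P)\le\rho^2.$$

**Step 2: one block.** The processes $\tilde{\mathbb P}_v$ and $\mathbb P_0$ have the same kernels for queries and messages, and for values in unmasked rounds. The chain rule gives $\operatorname{KL}(\tilde{\mathbb P}_v\|\mathbb P_0)\le N\rho^2$.

Couple $\mathbb P_v$ and $\tilde{\mathbb P}_v$ until there is a reset, or an unmasked round with $\beta_t=1$. Since $\mathbb E\exp(\|z_i\|^2/(4\tau^2))\le2^{m/2}$,
$$\mathbb P\{\|z_i\|>G/2\}\le2^{m/2}e^{-m\ell}\le\frac1{16mnT}.$$
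A reset in the block thus has probability at most $1/(16m)$. The second event has probability at most $8mN\rho/\Gamma\le1/(8m)$, because $\beta_t$ is independent of the history and the current queries. With Pinsker's inequality,
$$\operatorname{TV}(\mathbb P_v,\mathbb P_0)\le\frac1{16m}+\frac1{8m}+\frac1{64m^2}<\frac1{4m}.\tag{17}$$

**Step 3: regret.** Fix a node $i$. Let $N_v$ count the rounds of the block with $\psi_{v,a_t}(x_{i,t})\ge R_0/\sqrt m$. This count is a function of the history.

For all $x$ and unit $a$, the values $\psi_{v,a}(x)$ at the two points $v=\pm R_0\mathbf e_{l(a)}$ sum to at least $2R_0|a_{l(a)}|\ge2R_0/\sqrt m$. Hence $\sum_vN_v\ge N$. By (17),
$$\frac1{2m}\sum_v\mathbb E_vN_v\ge\frac1{2m}\sum_v\mathbb E_0N_v-\frac N{4m}\ge\frac N{4m}.$$
Using the independence of $\beta_t$ again, the expected regret of the block is at least
$$\rho\gamma\,\frac{R_0}{\sqrt m}\,\frac N{4m}=\frac{GR_0}{2^{12}m^4\ell}\min\{\sqrt N,\Gamma\}.$$

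Every round has nonnegative regret, so these bounds may be added over the blocks. Finally, $k_0\ge\min\{T,S/3\}$ and $N\ge T/(2k_0)$ give $k_0\min\{\sqrt N,\Gamma\}\ge\Psi/3$. This proves (13). ∎

## Appendix C

*Proof of Lemma 2.* By (9), $\varrho_j$ is 1-Lipschitz and, for all $j,k$,
$$\varrho_j(y)\ge\frac{\alpha_j|y_k|}{\alpha_j+\alpha_k},\qquad|\sigma_j|\le2,\qquad\|\nabla\sigma_j\|\le\frac3{\varrho_j}\ \text{ a.e.}\tag{18}$$
The vector $\sigma(y)$ is a matrix function of $A$ applied to $y$, given by a scalar function that itself varies continuously with $A$. It is thus independent of the choice of eigenbasis and continuous in $A$.

Choose $\alpha_->0$ with $2m\kappa\alpha_-<\min_{\|u\|=1}\mathbb E_\pi|\langle u,y\rangle|$. Let $E(A)$ be the left side of (10) minus the right side. Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[\alpha_-,R]$.

By Brouwer's theorem, $A=\Pi(A+E(A))$ for some $A$ with $\alpha_-I\preceq A\preceq RI$. In an eigenbasis of $A+E(A)$, both $A$ and $E(A)$ are diagonal. The diagonal entries of the latter are
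$$E_j=2\alpha_j\big(\mathbb E_\pi[\sigma_jy_j]-\kappa\alpha_j\big).$$
The fixed-point equation allows $E_j>0$ only if $\alpha_j=R$, and $E_j<0$ only if $\alpha_j=\alpha_-$.

The first possibility is excluded by $|\sigma_jy_j|\le4R$ and $\kappa>4$. Thus $\mathbb E_\pi[y_j^2/\varrho_j]\le\kappa\alpha_j$ for every $j$. Put $b=\max_j\mathbb E_\pi|y_j|/\alpha_j$. Then $\mathbb E_\pi\varrho_j\le\alpha_j(1+mb)$, and the Cauchy–Schwarz inequality gives $b^2\le\kappa(1+mb)$. Hence $b\le2m\kappa$.

By the choice of $\alpha_-$, every $\alpha_j$ exceeds $\alpha_-$. This excludes the second possibility, so $E(A)=0$.

For any vector $g$, (10) and $\mathbb E_\pi y=0$ give
$$\kappa\|Ag\|^2=\mathbb E_\pi[\langle Ag,\sigma\rangle\langle g,y\rangle]\le4\sqrt m\,\|Ag\|\max_{x\in\Omega}\langle g,x-c\rangle.$$
Comparing support functions shows that $c+\frac{\kappa}{4\sqrt m}A\mathbb B^m\subseteq\Omega$. Since $\kappa/(4\sqrt m)>\Lambda+1$, the lemma follows. ∎

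## Appendix D

*Proof of Lemma 3.* View $h_t$ as a function of the endpoint of a chain. The optimality condition for (8) gives, for every $Q\in\mathcal Q$,
$$\eta\,\mathbb E_Qh_t\le\mathcal D(Q,P_t)-\mathcal D(Q,P_{t+1})+\big[\eta\,\mathbb E_{P_{t+1}}h_t-\mathcal D(P_{t+1},P_t)\big].\tag{19}$$

**Step 1: the bracket.** Since $h_t$ has mean zero under $P_t$, we can write $h_t=\sum_kd_k$, where
$$d_k=\mathbb E_{P_t}[h_t\mid p^1,\dots,p^k]-\mathbb E_{P_t}[h_t\mid p^1,\dots,p^{k-1}].$$
Two chains with the same first $k-1$ entries have endpoints within $12\delta_k$ of each other. Therefore $|d_k|\le12L\delta_k$. Also $\mathbb E_{P_t}d_k=0$ and $\mathbb E_{P_t}|d_k|\le2\mathbb E_{\pi_t}|h_t|$.

Use the variational formula for relative entropy, the bound $12\eta L\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. The bracket in (19) is at most
$$\sum_k\delta_k\ln\mathbb E_{P_t}e^{\eta d_k/\delta_k}\le\sum_k\frac{\eta^2}{\delta_k}\mathbb E_{P_t}d_k^2\le24\eta^2KL\,\mathbb E_{\pi_t}|h_t|.$$

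**Step 2: the comparator.** Let $p_1^k$ be a point of $\Omega_k$ nearest to $v_1$. Keep $p_t^k=p_{t-1}^k$ while this point is within $\delta_k$ of $v_t$. Otherwise, move it to a point of $\Omega_k$ nearest to $v_t$. Then $p_t=(p_t^k)_k$ is a chain, since $\delta_k+\delta_{k-1}=3\delta_k$.

Between two moves at level $k$, the sequence $v_t$ travels at least $\delta_k/2$. The prefix of length $k$ therefore changes at most $\sum_{l\le k}2C/\delta_l\le4C/\delta_k$ times.

Let $Q_t\in\mathcal Q$ mix the point mass at $p_t$, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Then $h_t(v_t)\le\mathbb E_{Q_t}h_t+4RL/T$.

For members of $\mathcal Q$, each relative entropy in (8) lies between $0$ and $\ln(T|\mathcal Y|)\le5mK^2$. At level $k$, the terms in (19) telescope as long as the prefix is unchanged. Hence
$$\sum_t\big[\mathcal D(Q_t,P_t)-\mathcal D(Q_t,P_{t+1})\big]\le5mK^2\sum_k\delta_k\Big(1+\frac{4C}{\delta_k}\Big)\le20mK^3RS.$$
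Summing (19) and dividing by $\eta$ proves the lemma. ∎

## Appendix E

*Proof of Lemma 4.* Drop the index $t$. Let $X=c+AZ$ with $Z\sim\varphi$, and put $\Delta=\mathbb EF(X)-F(x^\star)$. Write $\partial_j$ for the derivative along $u_j$, which exists at $X$ almost surely. We regard $D_{ij}$ as defined for all $j$. Each index lies in $\bigcap_iJ_i$ with probability $1/\Gamma$, independently of the $Z_i$.

**Step 1: deterministic bounds.** Let $h[g]$ denote (12) with a vector $g$ in place of $\hat g$, also inside $\hat H$. This expression is linear in $g$. Put $\|g\|_1=\sum_j|g_j|$ and
$$\Theta(y)=y^{\mathrm T}\hat HA\sigma(y)=\sum_{j,k}\hat H_{kj}\,y_k\alpha_j\sigma_j(y).$$
By (10) and the symmetry of $\hat H$, we have $\mathbb E_\pi\Theta=\kappa\operatorname{tr}(\hat HA^2)$. Thus $\mathbb E_\pi h[g]=0$.

By (18), the function $y_k\alpha_j\sigma_j$ is $5(\alpha_j+\alpha_k)$-Lipschitz. Since $|\bar Z_k|\le n\Lambda$, the function $\Theta$ is $10mn\Lambda\|g\|_1$-Lipschitz. Hence $h[g]$ is $2\|g\|_1$-Lipschitz, and
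$$|h[g](x^\star)|\le4R\|g\|_1.\tag{20}$$
Part (a) follows from $\|\hat g\|_1\le mn\Gamma G$.

Next, $\alpha_j\alpha_k|\hat H_{jk}|\le n\Lambda(\alpha_j|g_j|+\alpha_k|g_k|)$. Lemma 2 then gives $\mathbb E_\pi|\Theta|\le8m^2n\Lambda\kappa\sum_j\alpha_j|g_j|$, and so
$$\mathbb E_\pi|h[g]|\le(2m\kappa+16m^2n\Lambda)\sum_j\alpha_j|g_j|\le3m\kappa\sum_j\alpha_j|g_j|.\tag{21}$$

**Step 2: cancellation between nodes.** Extend each $f_i$ to a convex $G$-Lipschitz function on $\mathbb R^m$. By optimality of $x^\star$, there are $g_i^\star\in\partial f_i(x^\star)$ whose sum $g^\star$ satisfies $\langle g^\star,x-x^\star\rangle\ge0$ on $\Omega$. Define
$$\phi_i(x)=f_i(x)-f_i(x^\star)-\langle g_i^\star-g^\star/n,\ x-x^\star\rangle.$$
These functions are convex, $3G$-Lipschitz and nonnegative on $\Omega$. Their sum is $F-F(x^\star)$.

Let $D_{ij}'$ be the difference quotient $D_{ij}$ computed for $\phi_i$. The linear terms cancel in the sum even though the base points differ. Thus $\sum_iD_{ij}=\sum_iD_{ij}'$.

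The norm $\|Z\|$ has a $\operatorname{Gamma}(m,1)$ law conditioned to be at most $\Lambda$. Consequently,
$$\mathbb P\{\|Z\|>\Lambda-1\}\le2^me^{-(\Lambda-1)/2}\le1/T.\tag{22}$$
For $\|z\|\le\Lambda-1$ and $\|w\|\le1$, we also have
$$\varphi(z)\le e^{\|w\|}\varphi(z+w).\tag{23}$$

Convexity and nonnegativity imply
$$\alpha_j|D_{ij}'|\le\phi_i(X_i+\alpha_ju_j)+\phi_i(X_i-\alpha_ju_j).$$
The same bound holds for $\alpha_j|\partial_j\phi_i(X_i)|$. On $\{\|Z_i\|\le\Lambda-1\}$, integrate it using (23). On the complement, use (22) and the Lipschitz bound. This gives $\alpha_j\mathbb E|D_{ij}'|\le2e\,\mathbb E\phi_i(X)+3GR/T$, and likewise for the derivative. Summing over $i$,
$$\alpha_j\mathbb E|\hat g_j|\le6\bar\Delta,\qquad\alpha_j\mathbb E|\partial_jF(X)|\le6\bar\Delta.\tag{24}$$
Together with (21), this proves (b).

**Step 3: finite differences.** Define $g^0$ as in (11), with $\partial_jf_i(X_i)$ in place of $D_{ij}$. By convexity, almost surely
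$$0\le D_{ij}-\partial_jf_i(X_i)\le\partial_jf_i(X_i+\alpha_ju_j/T)-\partial_jf_i(X_i).$$
By (22) and (23), the densities of $Z$ and $Z+u_j/T$ are within $4/T$ in $L^1$. The right side therefore has expectation at most $4G/T$. From (20),
$$\mathbb E|h(x^\star)-h[g^0](x^\star)|\le16mnGR/T.\tag{25}$$

**Step 4: the value at the minimizer.** The $Z_i$ are independent and centered. Hence $\mathbb Eg^0=\mathbb E\nabla F(X)$ and
$$\mathbb E[g_j^0\bar Z_k]=\mathbb E[\partial_jF(X)Z_k]=:M_{jk}.$$
The law of $Z$ is invariant under rotations. Differentiating $\mathbb EF(c+AZ)$ along rotations of $Z$ in the $(u_j,u_k)$-plane gives $\alpha_jM_{jk}=\alpha_kM_{kj}$. The matrix $\hat H$ built from $g^0$ therefore satisfies $(\mathbb E\hat H)A=M$.

Put $\omega=\langle Z,\sigma(x^\star-c)\rangle/\kappa$. Substitution in (12) gives
$$\mathbb E\,h[g^0](x^\star)=\mathbb E\big[(1+\omega)\langle\nabla F(X),X-x^\star\rangle\big]-\mathbb E\big[\omega\langle\nabla F(X),AZ\rangle\big].$$
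Here $|\omega|\le1/(24m\Lambda)$, and $\langle\nabla F(X),X-x^\star\rangle\ge F(X)-F(x^\star)\ge0$. By (24), $\mathbb E|\langle\nabla F(X),AZ\rangle|\le6m\Lambda\bar\Delta$. Thus
$$\mathbb E\,h[g^0](x^\star)\ge\tfrac34\Delta-\tfrac14\bar\Delta=\tfrac12\bar\Delta-\tfrac34nGR/T.$$
Combining this with (25) proves (c). ∎

## Appendix F

*Proof of Theorem 2.* Consider one copy of Algorithm 1. By the triangle inequality, the minimizers of its rounds have path variation at most $C$. Apply Lemma 3 with $v_t=x_t^\star$ and take expectations. The environment acts before the nodes draw their randomness, so Lemma 4 applies in every round.

Since $24\eta KL\cdot18m^2\kappa=1/4$, we obtain
$$\frac14\sum_t\mathbb E\bar\Delta_t\le\frac{20mK^3RS}{\eta}+4RL+17mnGR=\mathcal O(m^8n^2\ln^6T)\,GR\,\Gamma S.$$
All decisions in a round have the same conditional law. Summing over the $nB$ copies proves (14).

It remains to cover the other two terms of $\Psi$. Every algorithm has regret at most $2nGRT$.

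For the square-root term, use the same copies and flooding, but run projected gradient descent on $(1-1/T)\Omega$. All nodes play the common iterate $x_t$. With independent uniform unit vectors $\zeta_i$ and $\mu=r/T$, they use
$$g_t=\frac m\mu\sum_i\big(f_{i,t}(x_t+\mu\zeta_i)-f_{i,t}(x_t)\big)\zeta_i,\qquad\|g_t\|\le mnG.$$
The conditional mean of $g_t$ is the gradient at $x_t$ of the average of $F_t$ over balls of radius $\mu$ [20]. That average is convex and lies between $F_t$ and $F_t+nG\mu$.

For step size $\alpha$ and $v_t=(1-1/T)x_t^\star$, nonexpansiveness of the projection gives, as in [21],
$$\sum_t\langle g_t,x_t-v_t\rangle\le\frac{2R^2S}{\alpha}+\frac{\alpha T(mnG)^2}2.$$
Take $\alpha=R\sqrt{S/T}/(mnG)$. Smoothing and shrinking add at most $2nGR$ per copy, so the total expected regret is $\mathcal O(mn^2B\,GR\sqrt{TS})$. Choosing the method that corresponds to the smallest term of $\Psi$ completes the proof. ∎
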